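# Unmeasured Confounding in Structured Statistical Models: Regression Rank, Testability and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured statistical models describe ordinal, count and continuous variables in one causal graph by letting the parents of each node set the parameter of its distribution. Their identifiability theory largely assumes that the families are known and that every common cause is measured. We remove both assumptions. The rank of a regression is the number of independent directions in which its continuous regressors move the conditional law of the outcome. For generic smooth predictors, with any pattern of interactions and on any directed acyclic graph, we prove that this rank is given by a bipartite matching formula, provided the variables outside the regressor set have enough values. Three values suffice to decide whether the rank is one. Consequently, a regression on two relevant continuous exposures that follows *any* one-parameter family is generically causal. If the outcome has an additive predictor and the effects are direct, rank one is necessary and sufficient for the absence of unmeasured confounding.

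## I. Introduction

An epidemiologist who regresses disease severity on a set of exposures wants to know whether the fit describes the effect of changing them. The back-door criterion [1] answers this when the causal directed acyclic graph (DAG) is known, including its unmeasured nodes. Conditional independence can sometimes replace that knowledge [2], but it is silent when the observed variables satisfy no independence.

Mishra, Wang, Johnson and Mitra [3] study mixed data through the *structured statistical model* (SSM), and suggest that it has stronger identifiability properties than structural equation models. They orient an edge between an ordered logit node and an exponential family node. Mishra and Mitra [4] extend this to all parameter values and to larger graphs, assuming causal sufficiency and no selection. Related results cover ordinal DAGs [5], other known families [6], and exponential families with unknown base measure [7]. Hidden confounders in generalized linear DAGs have been handled using instruments [8].

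We show that an SSM carries causal information even when its families are unknown and most of its nodes are hidden. A mechanism compresses all its parents into one number, and generically neither confounding nor reverse causation can imitate this compression.

The closest earlier results are of two kinds. The first gives a graphical meaning to a rank. Trek separation does so for covariance matrices in linear models [9]. Prashant et al. [10] treat the Jacobian of a conditional mean in latent hierarchical models, assuming that the conditional law of $k$ latent variables depends on $k$ functions of the data. That assumption generically fails in our setting. Li et al. [11] treat cross-Hessians under an affine score condition. Bing et al. [12] also model mechanisms through low-dimensional summaries, and study the recovery of those summaries. The second kind infers causality from the fit of a regression, using additive noise [13], [14] or a generalized linear model with known dispersion [15]. Our criterion needs neither.

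Our contributions are the following.

1. We give a graphical formula for the generic rank of a regression in an SSM on an arbitrary DAG (Theorem 1). Its rank-zero case is d-separation.
2. We prove that rank one certifies a causal effect without knowledge of the graph, the families or the number of hidden nodes. For direct additive effects the certificate is also necessary (Theorem 2).
3. We determine which members of a Markov equivalence class (MEC) remain possible when the families are unknown (Corollary 2).

## II. Background

### A. Structured Statistical Models

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite DAG with parent sets $\mathcal P(i)$. Any of its nodes may be hidden. The variable $X_i$ takes values in $\mathcal X_i\subseteq\mathbb R$. The node is *continuous* if $\mathcal X_i$ is an open interval and *discrete* if it is finite or countable. Integrals over discrete variables are sums. An SSM has density

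$$
p(x)=\prod_{i\in\mathcal V}q_i\big(x_i\mid\theta_i(x_{\mathcal P(i)})\big),\qquad \theta_i=\sum_{A\in\mathcal T_i}f_{i,A}(x_A). \tag{1}
$$

Here $q_i(\cdot\mid t)$, $t\in\mathbb R$, is a family of positive densities. The *terms* $\mathcal T_i$ form a nonempty collection of sets with union $\mathcal P(i)$. The predictor $\theta_i$ is *additive* if every term has at most one element, and *unrestricted* if $\mathcal P(i)$ is a term. An intervention deletes the factors of the nodes it sets.

A continuous node is *shift-like* if, for some functions $\alpha$ and $\beta$,

$$
\partial_x\log q_i(x\mid t)=\alpha(x)\,\partial_t\log q_i(x\mid t)+\beta(x). \tag{2}
$$

Location families are shift-like, as are scale families with a logarithmic link.

### B. Generic Predictors

Fix the graph, the families and the terms. Let $\Theta$ be the Banach space of collections $(f_{i,A})$ of bounded functions with bounded continuous first derivatives in their continuous arguments. Call $\Delta:\Theta\to\mathbb R$ *analytic* if it is continuous, and real-analytic on every finite-dimensional affine subspace. A property is *generic* if it holds wherever some analytic $\Delta\not\equiv0$ is nonzero.

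A generic property holds on an open dense set. It also holds Lebesgue-almost everywhere in each finite-dimensional affine subspace containing a point with $\Delta\ne0$. Finitely many generic properties hold together generically, because a product of nonzero analytic functions is nonzero (restrict to a line).

### C. Regression Rank

Fix an outcome $Y=X_j$ and regressors $S\subseteq\mathcal V\setminus\{j\}$. For a set $B\subseteq S$ of continuous nodes, the *rank* is

$$
r(B)=\max_{x_S}\ \dim\operatorname{span}\{\partial_{x_l}\,p(\cdot\mid x_S):l\in B\},
$$

where $p(\cdot\mid x_S)$ is the conditional density of $Y$. It depends only on the law of $(Y,X_S)$. If the regression follows a smooth one-parameter model, such as proportional odds with any smooth predictor, then $r(B)\le1$.

The graphical counterpart is built as follows. Restrict $\mathcal G$ to $S\cup\{j\}$ and its ancestors, and delete all edges leaving $S$. Let $\Gamma$ be the connected component of $j$, ignoring directions, and put $U=\Gamma\setminus S$. The *entry set* of $l\in S$ is

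$$
N(l)=\{i\in\Gamma:\ i=l\ \text{ or }\ l\in\mathcal P(i)\}.
$$

A continuous regressor $l$ is *free* if either

- $l\in\Gamma$ and $l$ is not shift-like, or
- some term of a node in $\Gamma$ contains both $l$ and a node of $U$.

Define $\kappa(B)$ as the number of free members of $B$, plus the size of a largest matching of the remaining members to distinct nodes of their entry sets.

We call $B$ *unconfounded* if $B\cap\Gamma=\emptyset$. By the pruning test for d-separation [16], this says that $S\setminus B$ d-separates $B$ from $j$ once the edges leaving $B$ are removed. This is the usual back-door condition. Likewise, $\kappa(\{l\})=0$ exactly when $S\setminus\{l\}$ d-separates $l$ from $j$.

## III. Identifiability

The true families need not be known. We require only the following.

**Assumption 1.** For every node $i$:

(i) Each real number is the center of a complex disc $D$ such that $q_i$, and $\partial_xq_i$ if $i$ is continuous, extend continuously to $\mathcal X_i\times D$ and holomorphically in $t$, with $\sup_{t\in D}|q_i(x\mid t)|$ integrable in $x$.

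(ii) A bounded function with mean zero under every $q_i(\cdot\mid t)$ vanishes almost everywhere.

(iii) For each $x$, the translates of $t\mapsto q_i(x\mid t)$ span an infinite-dimensional space.

(iv) If $i$ is discrete, then $\sup_{x,t}q_i(x\mid t)=1$.

The ordered logit with any fixed cutpoints satisfies Assumption 1, as do the seven exponential families of [3, Table I] with their links. Conditions (i) and (ii) are standard for exponential families. For the ordered logit, (i) is immediate, and (ii) holds because sigmoids with distinct cutpoints have distinct poles. For (iii), a bounded smooth function whose translates span a finite-dimensional space is a trigonometric sum. Each $q_i(x\mid\cdot)$ in question is bounded and nonconstant with a limit at $+\infty$, so it is not such a sum. Letting $t$ tend to one end of $\mathbb R$ gives (iv).

**Lemma 1.** *Integrate a product of factors of (1) over some variables whose own factors are in the product. The result can be differentiated under the integral, in a remaining continuous variable or along a fixed direction in $\Theta$. Its values and these derivatives are continuous in the remaining variables and, at any fixed point, analytic on $\Theta$.*

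*Proof.* On a bounded subset of $\Theta$, all predictors take values in one compact interval. By (i) and Cauchy's estimate, $q_i$ and $\partial_tq_i$ have an integrable envelope on a complex neighborhood of that interval. The integrand and its derivatives are therefore bounded by a constant times the product of the envelopes of the integrated variables, locally uniformly in the other variables. This bound persists when the coordinates of a finite-dimensional subspace receive small imaginary parts. Dominated convergence and Morera's theorem give the claims. ∎

**Lemma 2.** *Up to a positive factor depending only on $x_S$, the regression $p(y\mid x_S)$ equals*

$$
F(y;x_S)=\int\prod_{i\in\Gamma}q_i(x_i\mid\theta_i)\,dx_{U\setminus\{j\}}. \tag{3}
$$

*For all predictors, $r(B)\le\min\{\kappa(B),|\mathcal X_j|-1\}$. If $B$ is unconfounded, then $p(y\mid x_S)=p(y\mid \mathrm{do}(x_B),x_{S\setminus B})$.*

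*Proof.* Nodes outside $S\cup\{j\}$ and its ancestors integrate out. Among the remaining factors, those involving a variable of $U$ are exactly the factors of $\Gamma$, and these involve only $U\cup S$. The other factors integrate to a function of $x_S$. This proves (3). Deleting the factors of regressors outside $\Gamma$ changes only that function, which proves the last claim.

Derivatives of a conditional density integrate to zero. Hence $r(B)+1$ is the largest dimension of $\operatorname{span}\{F,\partial_{x_l}F:l\in B\}$, which is at most $|\mathcal X_j|$.

Let $F_i$ be the derivative of $F$ with respect to a constant added to $\theta_i$. If $l$ is not free, then $\partial_{x_l}\theta_i$ does not depend on $x_U$ for any $i\in\Gamma$. By (2),

$$
\partial_{x_l}F=\sum_{i\in\Gamma:\ l\in\mathcal P(i)}(\partial_{x_l}\theta_i)\,F_i+\mathbf 1[l\in\Gamma]\big(\alpha(x_l)F_l+\beta(x_l)F\big). \tag{4}
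$$

Modulo $F$, this is a combination of the $F_i$ with $i\in N(l)$. The rank of a matrix is at most the size of a largest matching in its support. Each free regressor adds at most one further dimension. ∎

The main work is the reverse inequality. As in proofs of generic faithfulness [17], [18], analyticity reduces it to finding one example. Here the example must carry several independent signals to the outcome through families that we cannot choose.

Fix $s\in\prod_{l\in S}\mathcal X_l$ with arbitrary discrete coordinates. By (iii), $q_l(x\mid\cdot)$ and $\partial_tq_l(x\mid\cdot)$ are always linearly independent. If a continuous regressor $l$ is not shift-like, choose $s_l$ so that $\partial_xq_l(s_l\mid\cdot)$ is independent of these two functions at $x=s_l$. If it is shift-like, choose $s_l$ with $\alpha(s_l)\neq0$. This is possible because $\alpha\equiv0$ would make $q_l$ constant in $t$.

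A *frozen predictor* is an additive collection

$$
\tau_i=\eta_i+\sum_{v\in\mathcal P(i)\cap U}g_{iv}(x_v),\qquad i\in\Gamma,
$$

with constants $\eta_i$ and functions $g_{iv}$ as in Section II-B. Let $F_\tau(y)$ be (3) with $x_S=s$ and with $\tau$ in place of $\theta$. We use three kinds of *perturbation*:

- (a) $s_l\to s_l+\varepsilon$, for a continuous $l\in\Gamma\cap S$ that is not shift-like;
- (b) $\tau_i\to\tau_i+\varepsilon$, for $i\in\Gamma$;
- (c) $g_{iv}\to g_{iv}+\varepsilon h$, for an edge $v\to i$ of $\Gamma$ and a function $h$.

A function depending on $k$ perturbations is *full* if it and its $k$ derivatives at $\varepsilon=0$ are linearly independent. Put $m=\min_{v\in U}|\mathcal X_v|$, which may be infinite.

**Lemma 3.** *Let $n$ be an integer with $1\le n\le m-1$.*

1. *For any list of at most $n$ distinct perturbations of kinds (a) and (b), $F_\tau$ is full for generic $\tau$.*
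2. *On each edge $v\to i$ of $\Gamma$ there are $n$ perturbations of kind (c) for which $F_\tau$ is full for generic $\tau$.*

*Proof.* Linear independence is witnessed by a determinant of point values, so by Lemma 1 one example makes it generic. The example may use step functions for the $g$'s and $h$'s. These are bounded pointwise limits of admissible functions, and the determinants converge by dominated convergence.

A positive function is full exactly when its logarithmic derivatives are independent modulo constants. Fullness therefore survives multiplication by a positive unperturbed function, or by a positive number depending on $\varepsilon$.

*Reduction to a tree.* Every node of $U\setminus\{j\}$ has a child in $\Gamma$. Select one outgoing edge for each such node. In part 2, include the given edge in the selection, adding it if it leaves $j$. At most one selected edge leaves any node and $\mathcal G$ is acyclic, so the selected edges form a forest. Extend it to a spanning tree $T$ of $\Gamma$, and set the $g$'s to zero off $T$.

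Hang $T$ from $j$. Call a node *forward* if it is $j$ or if its edge toward $j$ is outgoing. Otherwise call it *backward*, and set $\eta_i=0$. The *lower* parents and children of a node are its parents and children in $T$ that lie farther from $j$. Lower parents are forward and lower children are backward. Nodes of $S$ are backward and have no children in $T$. By the selection, every backward node of $U$ has a lower child.

We compute $F_\tau$ by the usual message passing on a tree [16]. With $c$ ranging over the lower children of $i$ and $u$ over its lower parents, define

$$
\lambda_i(x)=\prod_cM_c(g_{ci}(x)),\qquad
\Lambda_i(t)=\begin{cases}\int q_i(x\mid t)\lambda_i(x)\,dx,& i\in U,\\ q_i(s_i\mid t),& i\in S,\end{cases}
$$

$$
K_i(z;t)=\begin{cases}q_i(z\mid\eta_i+t),& i\text{ forward},\\ \Lambda_i(z+t),& i\text{ backward},\end{cases}
$$

$$
M_i(z)=\int K_i\Big(z;\sum_ug_{iu}(x_u)\Big)\prod_u\mu_u(x_u)\,dx_u .
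$$

For forward $i$, put $\mu_i=\lambda_iM_i$. Then $\mu_j=F_\tau$. Each of these functions is regarded as depending on the perturbations of the factors it contains. Perturbation (b) at $i$ replaces $t$ by $t+\varepsilon$ in $K_i$.

For part 1 we prove, by induction from the leaves, that generically:

- $K_i(\cdot;0)$ is full, and the functions $K_i(\cdot;t)$, $t\in\mathbb R$, span at least $n+1$ dimensions;
- $M_i$ is full, and is nonconstant if $i$ is backward;
- $\mu_i$ is full if $i$ is forward.

*Step 1: products.* Let $\varphi$ be positive and full on a set with at least $n+1$ points. Let $M_c$ be full with $k$ other perturbations, there being at most $n$ in total. We find $g$ such that $\varphi\cdot M_c(g)$ is full.

Let $E$ be spanned by $1$ and the logarithmic derivatives of $\varphi$, and write $\gamma(t)=\nabla_\varepsilon\log M_c(t)\in\mathbb R^k$. Fullness gives $t_0,\dots,t_k$ with $\gamma(t_0),\dots,\gamma(t_k)$ affinely independent. Choose $\dim E$ points on which restriction of $E$ is injective, and set $g=t_0$ there. Set $g=t_1,\dots,t_k$ at $k$ further points.

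Suppose $\xi\cdot\gamma(g)\in E$ for some $\xi\in\mathbb R^k$. Then $\xi\cdot(\gamma(g)-\gamma(t_0))$ lies in $E$ and vanishes on the first points, so it vanishes everywhere. The further points give $\xi=0$, as required.

*Step 2: kernels.* If $i$ is forward, choose $\eta_i$ with $\partial_tq_i(\cdot\mid\eta_i)\ne0$. This derivative integrates to zero, so $K_i(\cdot;0)$ is full. If the family spanned at most $n$ dimensions, a nonzero bounded function would be orthogonal to it, because $|\mathcal X_i|\ge n+1$. This contradicts (ii).

If $i\in S$, both claims about $K_i$ follow from (iii) and the choice of $s_i$.

Now let $i\in U$ be backward, and fix its children's messages to be full and nonconstant. Partition $\mathcal X_i$ into cells $A_0,\dots,A_n$ of positive measure, where $A_1,\dots,A_n$ are points or short intervals. By (ii), the functions
$$
\pi_e(t)=\int_{A_e}q_i(x\mid t)\,dx
$$
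form a basis of a space $W$ of dimension $n+1$. By (iii) and continuity, $A_1$ can be chosen so that the translates of $\pi_1$ span more than $n+1$ dimensions. Thus $W$ is not translation invariant, and so it is not closed under differentiation.

Let $g_{ci}$ take the value $t_{ce}$ on $A_e$. Then
$$
\Lambda_i=\sum_e w_e\pi_e,\qquad w_e=\prod_cM_c(t_{ce}).
$$
There is a lower child and its message is nonconstant, so the attainable vectors $w$ fill a set with interior. Each of the following holds on an open dense set of arrays $(t_{ce})$, because it is implied by the nonvanishing of a nonzero real-analytic function.

- $\lambda_i$ is full, by Step 1 applied repeatedly on the set of $n+1$ cells.
- $\Lambda_i'\notin W$, since this fails only for $w$ in a proper subspace.
- The translates of $\Lambda_i$ span at least $n+1$ dimensions, since a suitable determinant is a polynomial in $w$ that is nonzero when $\Lambda_i=\pi_1$.

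Take an array with all three properties. The first makes $\Lambda_i$ and its derivatives along the children's perturbations independent elements of $W$. The second accommodates perturbation (b) at $i$. The third is the claim about spans.

*Step 3: mixing over parents.* Fix $K_i$ as in Step 2. For each perturbation $e$ in the subtree of a lower parent, choose $t_e$ successively so that the following list stays independent: $K_i(\cdot;0)$, its derivatives, and the functions $K_i(\cdot;t_e)$. The claim about spans allows this. Fix evaluation points at which the list has nonzero determinant.

Normalize each $\mu_u$ to be a probability density for all $\varepsilon$. If it is full with $k$ perturbations, its derivatives span a $k$-dimensional space $W_u$ of functions with integral zero. Given $\delta>0$, we claim that the predictors in the subtree of $u$ can be chosen so that there are $k$ disjoint sets $A_e$ of total $\mu_u$-mass less than $\delta$, and a basis $(\nu_e)$ of $W_u$, with
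$$
\int_{A_{e'}}\nu_e=\mathbf 1[e=e'].
$$
For continuous $u$, take short intervals around $k$ points on which evaluation of $W_u$ is injective.

For discrete $u$, the condition that $\mu_u$ has an atom of mass greater than $1-\delta$ is open. It is nonempty by (iv), using constant predictors, so it can be met with $\mu_u$ full. Elements of $W_u$ sum to zero and are therefore determined by their values off that atom. Take the $A_e$ to be $k$ suitable points other than the atom. This proves the claim.

Set $g_{iu}=t_e$ on $A_e$ and $g_{iu}=0$ elsewhere. The derivative of $M_i$ along $\nu_e$ is
$$
\mathbb E\big[K_i(\cdot;t_e+Z)-K_i(\cdot;Z)\big],
$$
where $Z$ is the contribution of the other lower parents. It takes values in a fixed finite set and is zero with probability $1-O(\delta)$. At the evaluation points, this derivative is therefore $K_i(\cdot;t_e)-K_i(\cdot;0)+O(\delta)$. In the same way, $M_i$ and its remaining derivatives are within $O(\delta)$ of $K_i(\cdot;0)$ and its derivatives. Hence $M_i$ is full for small $\delta$.

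If $i$ is backward, taking every $g_{iu}=0$ gives $M_i\propto\Lambda_i$, so $M_i$ is generically nonconstant. If $i$ is forward, Step 1 applied repeatedly from $\varphi=M_i$ makes $\mu_i$ full. This completes the induction and proves part 1.

*Part 2.* The claims about spans and nonconstancy do not involve perturbations, so they remain generic.

Suppose $i$ is a lower child of $v$. Take $g_{iv}$ to be a constant at which $M_i'\neq0$, and choose $h_1,\dots,h_n$ independent modulo constants. Then $\lambda_v$ is full. So is $\mu_v$ if $v$ is forward, and by (ii) so is $\Lambda_v$ if $v$ is backward.

Suppose instead that $v$ is a lower parent of $i$. The functions $K_i(\cdot;t)$ span at least $n+1$ dimensions, so there are $t_1,\dots,t_n$ for which $K_i(\cdot;0)$ and the $\partial_tK_i(\cdot;t_e)$ are independent. As in Step 3, normalize the parents' messages and arrange disjoint sets $A_1,\dots,A_n$ of positive $\mu_v$-mass, with total less than $\delta$. Put $g_{iv}=t_e$ on $A_e$ and zero elsewhere. Put $h_e=\mathbf 1_{A_e}/\mu_v(A_e)$, and set the other $g_{iu}$ to zero. Then $M_i=K_i(\cdot;0)+O(\delta)$, with derivatives exactly $\partial_tK_i(\cdot;t_e)$. It is full for small $\delta$.

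In both cases, Steps 1–3 carry fullness along the rest of the tree to $j$. ∎

**Theorem 1 (rank formula).** *Under Assumption 1, for generic predictors and for all $j$, $S$ and $B$,*

$$
\min\{\kappa(B),\,m-1\}\ \le\ r(B)\ \le\ \min\{\kappa(B),\,|\mathcal X_j|-1\}.
$$

*In particular, $r(B)=\kappa(B)$ whenever every node of $U$ takes more than $\kappa(B)$ values. The lower bound is reached at a point $x_S$ whose discrete coordinates may be prescribed in advance.*

*Proof.* Lemma 2 gives the upper bound. For the lower bound, let $n=\min\{\kappa(B),m-1\}$, and assume $n\ge1$. Choose $n$ regressors among those that are free or covered by a fixed largest matching. Assign each chosen $l$ a perturbation:

- If $l\in\Gamma$ is not shift-like, assign (a) at $l$.
- If $l$ is matched to a node $i(l)$, assign (b) at $i(l)$ and put $h_l=1$.
- Otherwise $l$ shares a term of some $i(l)\in\Gamma$ with some $v\in U$. Assign (c) on $v\to i(l)$, with a function $h_l(x_v)$ still to be chosen.

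Take $\tau$ satisfying Lemma 3(1) for the perturbations of the first two kinds, and Lemma 3(2) for every edge. Choose the remaining $h_l$ one at a time. At each stage, $F_\tau$ and the derivatives already chosen span at most $n$ dimensions. By Lemma 3(2), some derivative on the relevant edge lies outside this span. Thus $F_\tau$ is full for all $n$ assigned perturbations.

For $i\in\Gamma$, define
$$
\theta_i=\tau_i+\omega\sum_{l\neq i:\ i(l)=i}\arctan(x_l-s_l)\,h_l,
$$
and set the other predictors to zero. These predictors respect the terms, and $F(\cdot;s)=F_\tau$.

If $l$ was assigned (a), then $\partial_{x_l}F(\cdot;s)$ is its assigned derivative. If $l$ was matched to itself, then by (4) it is, modulo $F_\tau$, the assigned derivative times $\alpha(s_l)\ne0$. In every other case it is $\omega$ times the assigned derivative, plus a function that does not depend on $\omega$.

For large $\omega$, the function $F(\cdot;s)$ and these $n$ derivatives are therefore independent. Hence some determinant of values of the joint density $p(y,s)$ and its derivatives in the chosen $x_l$ is nonzero. By Lemma 1 that determinant is analytic on $\Theta$, so $r(B)\ge n$ generically. There are only finitely many triples $(j,S,B)$. ∎

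We now apply the formula to two continuous *exposures* $a,b$ and a set $C$ of covariates of any type, with $S=\{a,b\}\cup C$. Call the exposures *relevant* if each is dependent on $Y$ given $X_C$, both with and without conditioning on the other.

**Theorem 2 (testing unconfoundedness).** *Let Assumption 1 hold, and let every node outside $S$ take at least three values. Suppose every directed path from an exposure to $C$ passes through $j$. For generic predictors, whenever the exposures are relevant:*

1. *If $r(\{a,b\})=1$, then $\{a,b\}$ is unconfounded, and*
$$
p(y\mid x_a,x_b,x_C)=p\big(y\mid \mathrm{do}(x_a,x_b),x_C\big).
$$
2. *Suppose also that $\theta_j$ is additive, and that every directed path from an exposure to $j$ with interior outside $S$ is a single edge. Then $\{a,b\}$ is unconfounded if and only if $r(\{a,b\})=1$.*

*Proof.* For part 1, relevance and (3) show that $N(a)$ and $N(b)$ are nonempty. Since $m\ge3$, Theorem 1 gives $\kappa(\{a,b\})\le1$. So neither exposure is free, and $N(a)=N(b)=\{i\}$ for a single node $i$.

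Suppose $a\in\Gamma$. Then $i=a$, and hence $b\to a$. We claim that $a$ is not an ancestor of $C\cup\{b,j\}$. Consider a directed path from $a$, stopped at its first visit to that set. It cannot end at $b$, by acyclicity, or in $C$, by hypothesis. If it ended at $j$, its second node would lie in $U$ and hence in $N(a)$, which is impossible.

It follows that the component $\Gamma'$ for the regression on $C\cup\{b\}$ is contained in $\Gamma\setminus\{a\}$. The entry set of $b$ in $\Gamma'$ is then empty. By (3), $Y$ is independent of $X_b$ given $X_C$, contradicting relevance. Thus $a\notin\Gamma$, and by symmetry $b\notin\Gamma$. Lemma 2 gives the identity.

For part 2, suppose $a,b\notin\Gamma$, and let $c\ne j$ be a child of an exposure with $c\in\Gamma$. The hypothesis on $C$ forces $c\in U$. Follow a directed path from $c$ to its first node in $S\cup\{j\}$. The path stays in $\Gamma$, so it does not end at an exposure. It does not end in $C$, because it has not visited $j$. It therefore ends at $j$, contrary to the hypothesis on paths.

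Hence $N(a),N(b)\subseteq\{j\}$. Neither exposure is free, because $\theta_j$ is additive. Lemma 2 and relevance give $r(\{a,b\})=1$. ∎

The hypothesis on $C$ admits all pre-exposure covariates. It also admits a selection indicator that depends on the outcome, as in a case-control study. By the last sentence of Theorem 1, the rank then needs to be checked only in the selected population, and the conclusion is conditional on selection.

Part 1 also extends to true families with vector parameters. It suffices that they satisfy the vector form of (i), and that their restrictions to some line satisfy Assumption 1. Predictors confined to those lines show that the determinant is not identically zero, and the rest of the proof uses only (3).

Higher ranks can certify effects that pass through several hidden mediators.

**Corollary 1.** *Suppose all predictors are unrestricted, or no member of $B$ is shift-like. Generically, if $r(B)\le m-2$, then the set of all $l\in B$ with $r(B\setminus\{l\})=r(B)$ is unconfounded.*

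*Proof.* Theorem 1 gives $r(B)=\kappa(B)$. Let $l\in B\cap\Gamma$, so that $l$ has a parent in $U$. If $l$ is not free, the predictors are unrestricted, so every parent of $l$ in $B$ is free. No other regressor then competes for the node $l$ in the matching. In either case $\kappa(B)=1+\kappa(B\setminus\{l\})>r(B\setminus\{l\})$. ∎

Finally, we return to the orientation problem of [3], with every node observed. Say that a DAG $\mathcal G'$ *supports* $p$ if $p$ factorizes as in (1) on $\mathcal G'$, with any continuously differentiable predictors and families indexed by open subsets of $\mathbb R$.

**Corollary 2.** *Let every node take at least three values. Generically, a DAG $\mathcal G'$ in the MEC of $\mathcal G$ supports $p$ if and only if every node with at least two continuous parents in $\mathcal G'$ has the same parent set in both graphs.*

*Proof.* The density factorizes on $\mathcal G'$, and nodes with unchanged parents keep their mechanisms. If a node has at most one continuous parent, its parent configurations form countably many intervals or points. Embed these in disjoint open intervals of $\mathbb R$, and index the conditional densities accordingly. With Lemma 1, this proves sufficiency.

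Conversely, let $j$ have parent set $S\neq\mathcal P(j)$ in $\mathcal G'$, containing continuous nodes $a,b$. It suffices to find distinct representatives of $N(a)$ and $N(b)$. Theorem 1 then gives $r(\{a,b\})=2$, which excludes a one-parameter mechanism.

A member of $S$ that is a child of $j$ in $\mathcal G$ represents itself, and a parent is represented by $j$. So only the case $a\to j\leftarrow b$ in $\mathcal G$ remains. Some edge between $j$ and a node $u$ is reversed in $\mathcal G'$. The path $a,j,u$ is a collider in exactly one of the two graphs, so Markov equivalence makes $a$ and $u$ adjacent.

If $j\to u$ in $\mathcal G$, then $u\in S\cap\Gamma$, and $a\to u$ by acyclicity. If $u\to j$, then $u\in U$, and either $a\to u$ or $a\in\Gamma$. In each case $N(a)$ contains a node other than $j$. ∎

## IV. Algorithms for Mixed Data with Hidden Variables

### A. Certifying a Causal Effect

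Let $R_y(x_S)=\Pr(Y\le y\mid x_S)$. A signed density is determined by its distribution function. Hence $r(\{a,b\})\le1$ exactly when

$$
\partial_{x_a}R_y\,\partial_{x_b}R_{y'}=\partial_{x_b}R_y\,\partial_{x_a}R_{y'}\quad\text{for all }y,y',x_S. \tag{5}
$$

For an outcome graded mild, moderate or severe, this says that the risk of severe disease and the risk of at least moderate disease have parallel gradients in the exposures.

**Algorithm 1: Rank certificate**

*Input:* the law of $(Y,X_a,X_b,X_C)$, with $C$ as in Theorem 2.

1. Check the four dependences that define relevance. If one fails, return no conclusion.
2. If (5) holds, return the regression as the interventional distribution.
3. Otherwise, report that the effect is not certified.

For generic predictors, every output of step 2 is correct. In the setting of Theorem 2(2), step 3 is reached exactly when relevant exposures are confounded. The algorithm never models a hidden variable or searches over graphs.

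### B. Checking a Proposed Graph

Given a graph, its terms and its shift-like nodes, $\kappa(B)$ is computed in polynomial time by graph search and one bipartite matching. By Lemma 2, an observed rank above $\kappa(B)$ refutes the proposal for every choice of predictors. For fully observed data, Corollary 2 decides whether a member of the MEC is compatible by comparing parent sets.

## V. Examples and Discussion

Table I applies Theorem 1 to the regression of $Y$ on $X_a,X_b$. The node $H$ is hidden, and both $H$ and $Y$ take at least three values.

**Table I. Generic regression ranks**

| Graph | Unconfounded | Additive predictors | Unrestricted predictors |
|---|---|---|---|
| $a\to Y\leftarrow b$ | yes | 1 | 1 |
| first row, plus $H\to Y$ | yes | 1 | 2 |
| first row, plus $a\to H\to Y$ | yes | 2 | 2 |
| first row, plus $a\leftarrow H\to Y$ | no | 2 | 2 |
| $a\to H\leftarrow b$ and $H\to Y$ | yes | 1 | 1 |
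| $a\to Y\to b$ | no | 2 | 2 |
| $a\leftarrow Y\to b$ | no | 2 | 2 |
| $b\to a\leftarrow H\to Y$, with $a$ shift-like | no | 1 | 2 |

The main hypotheses of Theorem 2 cannot be dropped.

- **Two exposures and three values.** A single exposure or a binary outcome always gives rank at most one. If a binary $H$ is the only parent of $a$, $b$ and $Y$, the regression is a mixture of two fixed laws. It generically has rank one although neither exposure has any effect.
- **Relevance.** In the last row of Table I, additive predictors give rank one despite confounding. That graph is excluded because $X_b$ is marginally independent of $Y$.
- **Genericity.** Let an ordinal $Y$ have two unit-variance Gaussian children with means $\phi_a(Y)$ and $\phi_b(Y)$. By Bayes' rule, the rank is $\dim\operatorname{span}\{1,\phi_a,\phi_b\}-1$. It is generically two, but equals one when both means are nonconstant and linear. The certificate therefore does not hold within the class of exactly linear predictors.

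Corollary 2 also shows what known families contribute. In a complete DAG on $d\ge2$ continuous nodes, only two of the $d!$ orderings support a generic $p$. In a graph without triangles, any two parents of a node form a v-structure, so the whole MEC supports $p$. In the bipartite graphs of [3], orientation within the MEC must therefore come from restrictions on the families or predictors.

All results here concern the population distribution. We prove no finite-sample guarantee, and weak confounding can produce arbitrarily small violations of (5). The two bounds of Theorem 1 can also differ when a summed-out node has few values, although this does not affect Theorem 2.

## VI. Conclusions

In a generic SSM whose summed-out nodes and outcome have enough values, the rank of a regression is given by a matching in the causal graph. This holds for mixed variable types, unknown families, any pattern of interactions and any finite number of hidden nodes. With two relevant continuous exposures, rank one shows that the regression is causal. For direct additive effects, the absence of unmeasured confounding is generically equivalent to the observable identity (5).
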